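\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SAV}{\mathrm{SAV}}

\title{\bf One Merge Step Proves the Structure Theorem\\ for Prefix Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given requests that are sets of weighted chunks, how should each be ordered so that the trie of the resulting words is as light as possible? He (2026) proved that the minimum equals an optimum over binary hierarchies on the requests. We give a simpler proof of this structure theorem, in both of its forms and for all nonnegative weights. Take the two words with the longest common prefix, delete one, and erase from the other the chunks they do not have in common. This edit and its converse give a recurrence in the style of Huffman's, and unrolling the recurrence gives the theorem. No laminar family is extracted or completed, and trie nodes are never counted chunk by chunk. The same argument extends the savings form of the theorem from additive weights to monotone set functions that vanish on the empty set. It also reduces He's guarantee that greedy merging achieves half the optimal saving to a one-paragraph induction.
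\end{abstract}

\section{Introduction}

A prefix cache computes each distinct prefix of its prompts once, provided that it never evicts. When a prompt is made of chunks that may appear in any order, the total work therefore depends on the orders chosen. Finding the best orders means minimising the weight of a trie.

The structure theorem of He \cite[Theorem 1]{HE26} describes this minimum without mentioning orders. Arrange the requests as the leaves of a binary tree, and credit each internal node with the weight of the chunks common to all requests below it. The largest total credit is the largest amount of work that reordering and caching together can save. The proof in \cite{HE26} translates a whole trie into a hierarchy and a whole hierarchy into a trie, following the occurrences of each chunk through both translations.

This paper shows that it is enough to look at two words. A hierarchy is a record of pairwise merges, so we only need to know what one merge does to the optimum. That follows from the rule by which the cache operates: a prompt saves its longest cached prefix.

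\subsection{Contributions}

\begin{enumerate}
\item \textbf{A local proof of the structure theorem} (Section 3). Both identities follow from one recurrence, and each direction of the recurrence edits two words. The proof relies on no cited result.
\item \textbf{Costs that are not additive} (Section 3.2). The savings identity holds when the cost of a prompt is any monotone function of its set of chunks that vanishes on the empty set.
\item \textbf{A short proof of the greedy guarantee} (Section 4). He's factor $\tfrac12$ for the saving follows by deleting two words, and it holds for these more general costs too.
\end{enumerate}

For additive weights the statements are He's, and our contribution is the proofs. The pattern of merging a deepest pair and inducting is Huffman's \cite{HUF52}. Section 5 discusses other antecedents.

\section{Problem Formulation}

\textbf{Layouts.} Let $U$ be a finite set of \emph{chunks} with weights $w:U\to\mathbb{R}_{\ge0}$. The weight of a set or a word is the total weight of its chunks. An \emph{instance} is a list $F=(R_1,\dots,R_m)$ of subsets of $U$, called \emph{requests}. Requests may be empty or repeated, and ``two requests'' means two different positions in the list.

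A \emph{word} for a request lists each of its chunks once, and a \emph{layout} assigns a word to every request. The trie of a layout has one non-root node for each distinct nonempty prefix of its words, priced at the weight of the last chunk of that prefix. The \emph{cost} of the layout is the sum of these prices, and its \emph{saving} is $\sum_i w(R_i)$ minus its cost. Write $\OPT(F)$ for the least cost, called $\OPT_{\mathrm{free}}$ in \cite{HE26}, and write
\[
\SAV(F)=\sum_i w(R_i)-\OPT(F)
\]
for the greatest saving.

\textbf{Hierarchies.} A \emph{binary hierarchy} $H$ is a rooted tree with leaves $1,\dots,m$ in which every internal node has two children. The \emph{cluster} of a node $v$ is the set of leaves in its subtree, and $I(v)$ is the intersection of the requests in that cluster. For a chunk $x$, let $S_x=\{i:x\in R_i\}$, and let $t_x(H)$ be the number of clusters that are maximal among those contained in $S_x$.

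\section{The Structure Theorem by Merging}

In a layout, let $p$ be the longest prefix that a word $a$ shares with some other word, taking $p$ empty if there is no other word. Call $w(p)$ the \textbf{hit} of $a$. Deleting $a$ and its request removes exactly the trie nodes of $a$ beyond $p$, which cost $w(a)-w(p)$. Hence
\begin{equation}\label{eq:hit}
\text{saving of the layout}\;=\;\text{saving of the layout without $a$}\;+\;\text{hit of $a$}.
\end{equation}
In particular, no saving is lost if $a$ is replaced by any word that still begins with $p$.

\begin{theorem}[structure; He \cite{HE26}]\label{thm:main}
For every instance with $m\ge1$ requests and nonnegative weights,
\begin{align}
\OPT(F)&=\sum_i w(R_i)-\max_H\sum_{v\ \mathrm{internal}}w(I(v))\label{eq:sav}\\
&=\min_H\sum_{x\in U}w(x)\,t_x(H),\label{eq:cost}
\end{align}
where $H$ ranges over the binary hierarchies on the requests.
\end{theorem}

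\begin{proof}
To \emph{merge} two requests $A,B$ is to replace them by the single request $A\cap B$. Call the resulting instance $F_{AB}$. We claim that for $m\ge2$,
\begin{equation}\label{eq:rec}
\SAV(F)=\max_{A,B}\big[\,w(A\cap B)+\SAV(F_{AB})\,\big].
\end{equation}

\textbf{($\le$)} In an optimal layout of $F$, choose two requests $A,B$ whose words have the longest common prefix $p$ among all pairs. Neither word shares a longer prefix with any other word. Delete the word for $B$. By \eqref{eq:hit} this loses $w(p)\le w(A\cap B)$. Now erase from the word for $A$ all chunks outside $B$. This keeps $p$, so it loses nothing, and what remains is a layout of $F_{AB}$.

\textbf{($\ge$)} Given any $A,B$, take an optimal layout of $F_{AB}$, with word $c$ for $A\cap B$. Extend $c$ to a word for $A$, which loses nothing. Then add a word for $B$ beginning with $c$, which by \eqref{eq:hit} gains at least $w(A\cap B)$.

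Apply \eqref{eq:rec} repeatedly until one request remains, whose saving is zero. A sequence of $m-1$ merges builds a binary hierarchy, every hierarchy arises in this way, and the merge that creates $v$ contributes $w(I(v))$. This proves \eqref{eq:sav}.

Finally, in any $H$ the nodes with $x\in I(v)$ form $t_x(H)$ disjoint binary trees with $|S_x|$ leaves in all, so $|S_x|-t_x(H)$ of them are internal. Multiplying by $w(x)$ and summing gives $\sum_{v\ \mathrm{internal}}w(I(v))=\sum_i w(R_i)-\sum_x w(x)t_x(H)$, which turns \eqref{eq:sav} into \eqref{eq:cost}.
\end{proof}

The prefix $p$ may be empty, or may be all of either word, and ties may be broken arbitrarily. Equal requests, nested requests and trie nodes with many children therefore need no separate treatment.

\subsection{Comparison with the Original Proof}

The proof in \cite{HE26} is already short. The simplification lies in what has to be constructed and checked.

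\textbf{The lower bound on the cost.} The original argument has four steps. It assigns to each trie node the set of requests passing through it, and observes that these sets are laminar. It completes the laminar family to a binary hierarchy. It shows, for each chunk $x$, that the nodes labelled $x$ partition $S_x$ into clusters. It then compares that partition with the canonical one by refinement. Here all four steps are replaced by one deletion and one erasure.

\textbf{The upper bound on the cost.} The original argument defines a top-down emission procedure, checks that each root-to-leaf path spells its request, and determines where each chunk is emitted. Here we append to two copies of one word. Iterating our step produces He's layouts, so in this direction the construction is the same and only the verification is lighter.

\textbf{The two forms.} The count in the last paragraph of our proof is needed by either route to obtain both identities. In \cite{HE26} it is indicated within the statement of the theorem.

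\subsection{Consequence for Non-Additive Costs}

A count of the occurrences of each chunk determines the cost only if a chunk has the same price wherever it occurs. The merging argument does not need this.

Let $f:2^U\to\mathbb{R}$ satisfy $f(\emptyset)=0$ and $f(X)\le f(Y)$ whenever $X\subseteq Y$. For a word $p$, write $f(p)$ for the value of $f$ on its set of chunks. Price the trie node $px$, where $x$ is its last chunk, at $f(px)-f(p)$. Let $\OPT_f(F)$ be the least cost of a layout at these prices. Define savings and hits with $f$ in place of $w$, and let $\SAV_f(F)$ be the greatest saving.

\begin{proposition}[monotone costs]\label{prop:mono}
For every monotone $f$ with $f(\emptyset)=0$ and every instance with $m\ge1$ requests,
\[
\OPT_f(F)=\sum_i f(R_i)-\max_H\sum_{v\ \mathrm{internal}}f(I(v)).
\]
\end{proposition}

\begin{proof}
The prices of the nodes of a word $a$ beyond a prefix $p$ telescope to $f(a)-f(p)$, so \eqref{eq:hit} still holds. Apart from \eqref{eq:hit}, the proof of \eqref{eq:sav} used only that $w$ is monotone and vanishes on the empty set. It therefore applies verbatim to $f$.
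\end{proof}

For example, let $w$ count tokens, and suppose that the $j$th token of a prompt costs $\alpha+\beta j$ with $\alpha,\beta\ge0$, a simple model of attention over all preceding tokens. This is the case $f(X)=\alpha\,w(X)+\beta\binom{w(X)+1}{2}$. The optimum is again attained by a hierarchy, although the price of a chunk now depends on its position.

\section{Approximation Guarantee}

The agglomerative algorithm of \cite{HE26}, stated here for $f$, repeatedly merges two requests that maximise $f(A\cap B)$. Let $G$ be the sum of these maxima over a run. Undoing the merges by step ($\ge$) of Theorem~\ref{thm:main}, which can be applied to any layout, gives a layout that saves at least $G$.

For additive weights, the next result is \cite[Theorem 6]{HE26}. It is proved there by comparing the greedy and optimal hierarchies at every threshold and then integrating. It also follows directly from \eqref{eq:hit}, by the exchange argument familiar from greedy matching (see \cite{AVI83}).

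\begin{theorem}[greedy saves half]\label{thm:greedy}
For every monotone $f$ with $f(\emptyset)=0$, every instance with $m\ge1$ requests and every way of breaking ties, $G\ge\tfrac12\SAV_f(F)$. The constant is best possible, already for unit weights.
\end{theorem}

\begin{proof}
Induct on $m$; both sides vanish for $m=1$. Let $A,B$ be the first pair merged, and put $g=f(A\cap B)\ge0$. A prefix shared by two words lies in the intersection of their requests, so every hit in a layout of $F$, or of a sublist of $F$, is at most $g$. Deleting the words for $A$ and $B$ from an optimal layout therefore loses at most $2g$. Adding any word for $A\cap B$ then loses nothing. The rest of the run is a greedy run on $F_{AB}$ with total $G-g$, so
\[
\SAV_f(F)\le 2g+\SAV_f(F_{AB})\le 2g+2(G-g)=2G.
\]

For tightness take the requests $\{x\},\{x,y\},\{y,z\},\{z\}$ with unit weights. The layout $x,xy,zy,z$ saves $2$. Greedy may first merge the middle two requests, which gives $G=1$ and the layout $x,yx,yz,z$, saving $1$.
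\end{proof}

\section{Related Work}

\textbf{Prefix layout.} The closest work is He's paper \cite{HE26}, from which we take the problem, the additive statements and the construction of a layout from a hierarchy. Merging requests into their intersection is also the operation of He's greedy algorithm, and ContextPilot \cite{CP25} used it earlier to build an index of cached contexts. In both it is a step of a heuristic. We use it as the induction step of an exact identity.

\textbf{Merging a deepest pair.} Huffman \cite{HUF52} analyses an optimal prefix code by contracting two deepest sibling leaves. In that setting the pair can be recognised from the input, which makes greedy exact. Our pair is read from an optimal layout, so \eqref{eq:rec} retains a maximum over pairs. A geometric counterpart of the merge appears in the heuristic of Rao, Sadayappan, Hwang and Shor \cite{RSHS92} for rectilinear Steiner arborescences, which replaces two points by their coordinatewise minimum.

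\textbf{Steiner arborescences and parsimony.} With unit weights, the layout problem is the Steiner arborescence problem in the directed hypercube, with root $\emptyset$ and the requests as terminals. The paths of an arborescence spell a layout, and replacing each prefix in a trie by its set of chunks gives a subgraph that reaches every request. Neither passage increases the cost. This problem is also known as binary Camin--Sokal parsimony \cite{CS65}, which Day, Johnson and Sankoff proved NP-complete \cite{DJS86}. Mahapatra et al.\ \cite{MNNR21} solve it by a dynamic programme over subsets of terminals, following Dreyfus and Wagner \cite{DW71} and rooting each subproblem at the intersection of its terminals. Trees labelled by intersections thus predate \cite{HE26}. That route to Theorem~\ref{thm:main} passes through arborescences and uses the fact that chunks common to a group can be moved to the front of all its words. Our proof needs neither step.

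\textbf{Merging sets.} For unit weights, complementing the requests turns the maximisation in \eqref{eq:sav} into the problem of merging sets by a cheapest sequence of binary unions, studied by Ghosh et al.\ \cite{GGGK15}. Alanko et al.\ \cite{ALA25} show that this merging problem is equivalent to a different trie problem, in which one chooses a prefix-free code for the universe. Rule \eqref{eq:hit} is the standard accounting for insertion into a trie, and a sorted version of it appears in their definition of the trie measure.

\section{Conclusion}

The structure theorem follows from recurrence \eqref{eq:rec}, whose proof touches two words of a layout and leaves the rest alone. The same accounting covers monotone costs and proves the greedy guarantee. As in He's structure theorem, the cost throughout is that of the whole trie, so eviction is not modelled.

\subsection{Open Problems}

Theorem~\ref{thm:greedy} concerns the saving. He \cite{HE26} asks whether the cost itself can be approximated within a constant factor in polynomial time. Our argument does not decide this, since a loss of half the saving can be much larger than the optimal cost.

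\end{document}
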